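# A Short Proof of the Risk Bound for Likelihood Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Li and Sminchisescu relating the 0-1 risk to the risk of a likelihood ratio estimator. The theorem consists of an excess risk inequality and a three-way characterization of calibrated losses. We reduce the characterization to the convergence of one decreasing sequence of functions. Calibration is its pointwise convergence, nondegeneracy of the $\psi$-transform is its uniform convergence, and Bayes consistency follows by integration. The theorem is false as printed, so we prove a corrected statement and justify each correction by a counterexample. The inequality, and the implication from calibration to consistency, need no convexity or continuity of the loss.

## 1 Introduction

Li and Sminchisescu [1] make multiple-instance learning convex by estimating the likelihood ratio of each instance. Their main theoretical result, Theorem 2 of [1], explains why such an estimate gives a good classifier. Part a) bounds two components of the excess 0-1 risk through a convex transform $\psi$ of the loss. Part b) states that calibration, nondegeneracy of $\psi$ and Bayes consistency are equivalent. The proof is deferred to a technical report [2] that was not available to us, so we compare with the published proofs of the closest results.

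Inequalities of this kind go back to Zhang [3] and to Bartlett, Jordan and McAuliffe [4], and follow from Jensen's inequality. Our proof of a) is their argument applied to a signed variable. Most of the work lies in b). For margin losses, [4] first establishes concavity and continuity of the optimal conditional risks, and then continuity and positivity of $\psi$. Scott [5] gives a compact treatment of asymmetric losses, which uses closedness of the convex hull of an epigraph and then inverts $\psi$. Both assume that the loss is affine in the posterior probability, which excludes the losses of [1]. Steinwart [6] derives consistency from pointwise calibration in a much wider framework, by an argument separate from the one that gives distribution-free bounds.

In this paper one elementary inequality, (4) below, gives both consistency and nondegeneracy. The proof uses no convex hull of an epigraph, no inverse of $\psi$ and no auxiliary calibration function. The ingredients have precedents: thresholding the conditional excess risk underlies [6], compactness is used to make calibration uniform in [5, 7], and, as we recall it, [7] bounds a convex envelope from below by an explicit line. Our contribution is the reduction to a single monotone sequence, together with the corrected statement.

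The printed theorem cannot be proved verbatim. We split the risk by the Bayes label instead of the observed label, and we test $\psi$ on $[-1,1]$ instead of $[0,1]$. In addition, two implications in b) each need a hypothesis. Section 4 verifies both hypotheses for divergence losses, and Section 5 shows that omitting any one of these four corrections makes the theorem false.

## 2 Reformulation of the Excess Risks

Let $(x,y)$ be a random pair in $\mathcal X\times\{\pm1\}$, and let $\eta(x)=\Pr(y=1|x)$. A measurable $f:\mathcal X\to\mathbb R$ predicts $+1$ when $f(x)\ge1$ and $-1$ otherwise. Call this prediction $\hat y_f$. The 0-1 risk $R(f)$ is the sum of
$$R_+(f)=\Pr\big(\hat y_f\ne y,\ \eta(x)\ge\tfrac12\big)\quad\text{and}\quad R_-(f)=\Pr\big(\hat y_f\ne y,\ \eta(x)<\tfrac12\big).$$

A *loss* is a Borel function $C:\mathbb R\times[0,1]\to[0,\infty]$ with $C(1,\eta)<\infty$ for $0<\eta<1$. This includes every real-valued nonnegative Borel function. Its risk is $R_C(f)=\mathbb E\,C(f(x),\eta(x))$. A star on a risk denotes its infimum over $f$. We consider only distributions with $R_C^*<\infty$, since otherwise the excess $C$-risk is undefined.

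As in [1], put
$$H(\eta)=\inf_{\alpha}C(\alpha,\eta),\qquad H^-(\eta)=\inf_{\alpha:\,(\alpha-1)(2\eta-1)\le0}C(\alpha,\eta),\qquad \tilde\psi(\theta)=H^-\big(\tfrac{1+\theta}2\big)-H\big(\tfrac{1+\theta}2\big)$$
for $\theta\in[-1,1]$. We set $\tilde\psi=\infty$ where $H=\infty$, which can happen only at $\theta=\pm1$. The loss is *classification-calibrated* if $\tilde\psi(\theta)>0$ for all $\theta\ne0$. The transform $\psi=\tilde\psi^{**}$ is the supremum of the affine functions lying below $\tilde\psi$ on $[-1,1]$, and $\psi_-(\theta)=\psi(-\theta)$. Directly from the definitions, $\psi$ is convex and
$$0\le\psi\le\tilde\psi,\qquad \psi(0)=\tilde\psi(0)=0.\tag{1}$$

Like the earlier proofs, we use the standard identity $R_C^*=\mathbb E\,H(\eta(x))$.¹

All the excess risks can be read from one signed variable. Let $u(x)=2\eta(x)-1$ if $f$ and the Bayes rule $2\eta$ make different predictions at $x$, and let $u(x)=0$ otherwise. The conditional error probability of $f$ is $\min(\eta,1-\eta)+|u|$. Writing $t^\pm=\max(\pm t,0)$, we obtain
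$$R_\pm(f)-R_\pm^*=\mathbb E\,u^\pm,\qquad R(f)-R^*=\mathbb E|u|.\tag{2}$$
In particular, the two components add up to the excess risk, as required in [1].

If $u(x)\ne0$, then $f(x)$ is admissible in the infimum defining $H^-(\eta(x))$. If $u(x)=0$, then $\tilde\psi(u(x))=0$. Hence $\tilde\psi(u)\le C(f,\eta)-H(\eta)$ almost surely, and
$$\mathbb E\,\tilde\psi(u)\le R_C(f)-R_C^*.\tag{3}$$

## 3 Risk Bound and Consistency

The two hypotheses mentioned in the introduction are the following. The second concerns only ties, and holds whenever $C$ is continuous in $\alpha$ at $\alpha=1$.

- **(L)** $\tilde\psi$ is lower semicontinuous.
- **(T)** $H^-(\eta)=\inf_{\alpha<1}C(\alpha,\eta)$ for all $\eta>\frac12$.

**Theorem 1** *Let $C$ be any loss.*

*a) For all distributions and all measurable $f$,*
$$\psi_-\big(R_-(f)-R_-^*\big)+\psi\big(R_+(f)-R_+^*\big)\le R_C(f)-R_C^*.$$

*b) Consider the conditions:*

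- *(i) $C$ is classification-calibrated.*
- *(ii) A sequence $(\theta_i)$ in $[-1,1]$ tends to $0$ exactly when $\psi(\theta_i)$ does.*
- *(iii) Under every distribution, every sequence of measurable $f_i$ with $R_C(f_i)\to R_C^*$ has $R(f_i)\to R^*$.*

*Then (ii) ⇒ (i) ⇒ (iii). Moreover, (i) ⇒ (ii) under (L), and (iii) ⇒ (i) under (T). Under both hypotheses the three conditions are equivalent.*

**Proof.** a) At each point one of $u^+,u^-$ vanishes. So Jensen's inequality, (1) and (3) give
$$\psi(-\mathbb Eu^-)+\psi(\mathbb Eu^+)\le\mathbb E\big[\psi(-u^-)+\psi(u^+)\big]=\mathbb E\,\psi(u)\le R_C(f)-R_C^*.$$
By (2), this is the claim.

b) For $k=1,2,\dots$ define $e_k(\theta)=\big(|\theta|-k\tilde\psi(\theta)\big)^+\in[0,1]$, so that
$$|\theta|\le k\tilde\psi(\theta)+e_k(\theta).\tag{4}$$
As $k$ grows, $e_k(\theta)$ decreases to $|\theta|\,\mathbf 1\{\tilde\psi(\theta)=0\}$. Thus *(i) holds exactly when $e_k\to0$ pointwise.*

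Next, *(ii) holds exactly when $e_k\to0$ uniformly.* Let $s_k=\sup e_k$. By (4), the two lines $(\pm\theta-s_k)/k$ lie below $\tilde\psi$, hence below $\psi$:
$$|\theta|\le k\psi(\theta)+s_k.$$
If $s_k\to0$, then $\psi(\theta_i)\to0$ therefore forces $\theta_i\to0$. The other half of (ii) always holds, since $\psi$ is convex and finite on $(-1,1)$, hence continuous at $0$. If instead $s_k>\epsilon>0$ for all $k$, choose $\theta_k$ with $e_k(\theta_k)>\epsilon$. Then $|\theta_k|>\epsilon$ and $\psi(\theta_k)\le\tilde\psi(\theta_k)<1/k$, so (ii) fails.

(ii) ⇒ (i). Uniform convergence implies pointwise convergence.

(i) ⇒ (ii) under (L). This is Dini's theorem. For $\epsilon>0$, the sets $\{e_k\ge\epsilon\}$ are compact and nested with empty intersection, so one of them is empty.

(i) ⇒ (iii). Put $\theta=u$ in (4) and integrate. Since $e_k(u)\le e_k(2\eta-1)$, (2) and (3) give
$$R(f)-R^*\le k\big(R_C(f)-R_C^*\big)+\mathbb E\,e_k(2\eta(x)-1).$$
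Take $f=f_i$, let $i\to\infty$, and then let $k\to\infty$. The last term tends to $0$ by bounded convergence.

(iii) ⇒ (i) under (T). Suppose $\tilde\psi(\theta)=0$ for some $\theta\ne0$, and take a distribution with constant posterior $\eta=(1+\theta)/2$. Since $H^-(\eta)=H(\eta)<\infty$, there are $\alpha_i$ with $(\alpha_i-1)\theta\le0$ and $C(\alpha_i,\eta)\to H(\eta)$. If $\theta<0$, then $\alpha_i\ge1$. If $\theta>0$, (T) lets us take $\alpha_i<1$. In either case the constant functions $f_i=\alpha_i$ satisfy $R_C(f_i)\to R_C^*$ and $R(f_i)-R^*=|\theta|$, so (iii) fails. ∎

## 4 Divergence and Classification Losses

The losses of interest in [1] have the form $C(\alpha,\eta)=D(\alpha,r)$ with $r=\eta/(1-\eta)$, where we put $C(\alpha,1)=\infty$. Suppose $D:\mathbb R\times[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, finite on $(0,\infty)^2$, and zero exactly when $\alpha=r$. This covers the $L_1$, $\chi^2$, Kullback-Leibler and symmetrized Kullback-Leibler divergences, with their usual boundary values and the value $\infty$ outside their domains.

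For $\eta<1$, the choice $\alpha=r$ gives $H(\eta)=0$. If $1$ lies between $\alpha$ and $r$, convexity gives $D(1,r)\le D(\alpha,r)$. We recover the formula of [1],
$$\tilde\psi(\theta)=D\Big(1,\frac{1+\theta}{1-\theta}\Big),\qquad -1\le\theta<1.\tag{5}$$
This function is lower semicontinuous and positive for $\theta\neq0$. It tends to $\infty=\tilde\psi(1)$ as $\theta\uparrow1$, because $D(1,r)\ge(r-1)D(1,2)$ for $r\ge2$. Hence (L) and (i) hold. Hypothesis (T) is trivial at $\eta=1$. For $\frac12<\eta<1$ it holds because $D(\cdot,r)$ is convex and finite near $1$, hence continuous there. So all three conditions hold for these losses.

Hypothesis (L) also holds for the losses of [4, 5], which have the form $C(\alpha,\eta)=\eta L_+(\alpha)+(1-\eta)L_-(\alpha)$ with $L_\pm$ finite and nonnegative. Here $H$ is an infimum of affine functions, so it is upper semicontinuous. On each of $[0,\frac12)$ and $(\frac12,1]$, the function $H^-$ is finite and concave, so it is lower semicontinuous. This gives (L) away from $0$, and at $0$ it follows from (1). For margin losses $\tilde\psi$ is even, so the last step of the proof may take $\theta<0$ and does not need (T). The three-way equivalence of [4] is therefore included.

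## 5 Counterexamples

### 5.1 Splitting by the Observed Label

In [1] the two components of the risk are printed as $\Pr(y=1,f(x)<1)$ and $\Pr(y=-1,f(x)>1)$. Each has infimum $0$ over $f$.

Take the $L_1$ loss. By (5), $\tilde\psi(\theta)=2|\theta|/(1-\theta)\ge|\theta|$, so $\psi(\theta)\ge|\theta|$. Let $\eta\equiv\frac12$ and $f\equiv1-\epsilon$, with $0<\epsilon<\frac14$. The excess $C$-risk is $\epsilon$, and the printed inequality gives the contradiction $\frac12\le\psi(\frac12)\le\epsilon$.

It does not help to replace $R_+^*$ by another baseline $b$, such as the value attained by a Bayes rule. The choices $f\equiv1-\epsilon$ and $f\equiv1+\epsilon$ would require both $|\frac12-b|\le\epsilon$ and $|b|\le\epsilon$. So the split itself has to change.

### 5.2 One-Sided Sequences and Semicontinuity

For a Borel weight $w:[-1,1]\to[0,\infty)$, let $C(\alpha,\eta)=w(2\eta-1)\,|\alpha-2\eta|$. This loss satisfies (T), and $\tilde\psi(\theta)=w(\theta)|\theta|$.

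If $w(\theta)=\theta^+$, then $\psi(\theta)=\tilde\psi(\theta)=(\theta^+)^2$. Hypothesis (L) holds, and so does condition (ii) restricted to $[0,1]$, as printed in [1]. Yet $C$ is not calibrated. Both signs of $\theta$ must therefore be tested.

If $w(\theta)=1-\theta$ for $\theta<1$ and $w(1)=1$, then $C$ is calibrated. However, $\psi(\theta)\le\tilde\psi(\theta)\to0$ as $\theta\uparrow1$, so (ii) fails even on $[0,1]$. Thus (L) cannot be omitted.

### 5.3 Ties

The last example is Scott's [5]. For $C(\alpha,\eta)=\eta\mathbf 1\{\alpha<1\}+(1-\eta)\mathbf 1\{\alpha\ge1\}$ we have $R_C=R$, so (iii) holds. Hypothesis (L) holds by Section 4. For $\eta>\frac12$, the value $\alpha=1$ is both optimal and admissible for $H^-$, so (i) fails. Thus (T) cannot be omitted.

## 6 Conclusion

Once its statement is corrected, the risk theorem of [1] follows from Jensen's inequality for one signed variable and from the convergence of $(|\theta|-k\tilde\psi(\theta))^+$. Consistency under a fixed distribution needs only pointwise convergence, so it holds for every calibrated loss. Nondegeneracy of $\psi$ is equivalent to uniform convergence, which is why it requires more than calibration.

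## Footnotes

¹ For the divergence losses of Section 4, the identity is immediate from the minimizer $\alpha=\eta/(1-\eta)$, and $\tilde\psi$ is Borel by (5). For arbitrary Borel losses we use measurable selection [8, Propositions 7.47 and 7.50]: if $S\subseteq\mathbb R\times[0,1]$ is Borel with nonempty sections $S_\eta$, then $h(\eta)=\inf_{\alpha\in S_\eta}C(\alpha,\eta)$ is universally measurable, and for each $\epsilon>0$ there is a universally measurable $a(\eta)\in S_\eta$ with $C(a(\eta),\eta)\le h(\eta)+\epsilon$. Thus $H$, $H^-$ and $\tilde\psi$ are universally measurable, and our expectations exist under the completed distribution. Take $S=\mathbb R\times[0,1]$ and replace $a$ by a Borel function equal to it almost everywhere under the law of $\eta(x)$. Then $f=a\circ\eta$ shows that $R_C^*\le\mathbb EH(\eta(x))+\epsilon$. The reverse bound $R_C^*\ge\mathbb EH(\eta(x))$ follows from $C\ge H$.
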